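\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bC}{\boldsymbol C}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bPhi}{\boldsymbol\Phi}

\title{Anonymous Sketching for High-Dimensional Vertical Federated Regression: A Construction and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning (VFL), sites hold different variables on the same $n$ subjects. A one-round design has the sites compress every column with a shared secret random map, after which a server fits a sparse regression. The usual justification is that the sketches say no more about the subjects than a fresh sample from the population would. We take this as a definition, and call a sketch \emph{anonymous} if the view of the server is asymptotically independent of the data. We determine what anonymity costs when the number of features $P$ exceeds $n$, for Gaussian designs with known covariance. The Gaussian linear sketch is not anonymous in this regime. We construct a sketch that is, using $b\ll n$ bits per variable and secret random polynomials. We then prove that no column-by-column sketch with shared encoders does essentially better, whatever the encoders, the length of the key and the estimator. Consistent anonymous estimation is possible \emph{if and only if} $\log P=o(\log n\cdot\log b)$. For $P=n^a$ the optimal squared error is $b^{-1/(a+O(1))}$, whereas $(\log P)/b$ is attainable without anonymity. Substantially more accurate sketches allow an individual subject to be traced. The lower bound rests on a key compression lemma, which shows that the useful part of any secret key has a short description.
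\end{abstract}

\section{Introduction}

Federated learning lets several institutions fit one model without pooling their records. In its horizontal form the sites hold different subjects. In vertical federated learning (VFL) they hold different variables on the same subjects, so that no site can estimate a regression alone. We consider the multivariate model
\begin{equation}\label{eq:model}
\bY=\bX\bC+\boldsymbol E,
\end{equation}
where $\bX$ is $n\times P$, $\bY$ is $n\times Q$, $P\ge n$, and $\bC$ has few nonzero rows and possibly low rank.

\citet{halverson} propose a one-round Bayesian method for this problem. The sites share a Gaussian matrix $\bPhi\in\R^{m\times n}$, which may be kept from the server, and transmit $\bPhi\bX$ and $\bPhi\bY$. Their rate is the usual one with $m$ in place of $n$, and they interpret this substitution as the price of privacy. The privacy argument goes back to \citet{zhou}, who bound the mutual information per data entry by $O(m/n)$. Both papers conclude informally that the sketch is as harmless as an independent sample.

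That conclusion does not follow from the bound. For discrete data, publishing $m$ complete records also leaks $O(m/n)$ per entry. Moreover, the rows of $\bPhi\bX$ lie in the row space of $\bX$. When $P>n$ this links the sketch to its data set with certainty, even if $\bPhi$ is hidden. It remains to ask whether \emph{any} sketch has the intended property, and at what statistical price.

Several lines of work are close to this question. \citet{hadar} and \citet{rahmani} study the communication needed to estimate correlations between vertically split variables, with no privacy requirement. \citet{auddy} obtain minimax rates for differentially private vertical regression. \citet{blocki} show that a hidden Gaussian sketch is differentially private when the data matrix has a large least singular value. Tracing attacks \citep{bun,dwork} exploit the accurate release of many statistics of an unknown population. They do not apply to a known population in which every coefficient is zero and is reported as zero. Secure similarity hashing \citep{boufounos,riazi} hides the distance between two far-apart vectors, which does not make $P$ hashes jointly independent of their inputs. Finally, a sketch with a shared secret is a private simultaneous messages protocol in the sense of \citet{feige}. Generic protocols of that kind have messages that grow with the size of the whole computation. We know of no earlier anonymous sketch for $P\gg n$, and of no lower bound for this problem that allows nonlinear encoders and unbounded keys.

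\subsection{Our Proposal and Contributions}

Let each variable be compressed to $b$ bits. Our main result, Theorem~\ref{thm:rate}, states that an anonymous sketch permits consistent estimation of $\bC$ if and only if
\[
\log P=o(\log n\cdot\log b).
\]
Within this range, and with $a=\log P/\log n\ge6$, the optimal squared error is $b^{-1/\kappa}$, where $\kappa$ lies between $(1-o(1))(a-5)$ and $(1+o(1))(a+4)$. When $a\to\infty$ it is therefore
\begin{equation}\label{eq:law}
\exp\Big\{-(1+o(1))\,\frac{\log n\cdot\log b}{\log P}\Big\}.
\end{equation}
An anonymous sketch of length $b$ is thus worth about $b^{1/a}$ observations, where an ordinary one is worth about $b$.

For the upper bound we replace the rows of $\bPhi$ by secret random polynomials of degree about $a$, keep only signs, and add private masks. The entire view of the server is then close in total variation to a distribution that depends on the population alone. It still yields a confidence set for $\bC$ with finite-sample coverage. The ingredients have precedents in polynomial embeddings \citep{kar,valiant}, sign sketches \citep{charikar}, powers that flatten small similarities \citep{riazi}, masking by a random codeword \citep{juels} and soft covering \citep{wyner}.

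The lower bound is the main technical contribution. It allows arbitrary randomized encoders, a key of unlimited length and an estimator that reads all messages. It assumes only that the server can test each single coefficient. Its core is a key compression lemma: for the purpose of detecting a correlation $\rho$, any secret encoder can be replaced by one described with roughly $b^{\log n/\log(1/\rho^2)}$ bits. The proof combines sampled best responses \citep{althofer}, a minimax argument in the spirit of \citet{trevisan}, and rejection sampling from a fixed list \citep{harsha}. Its alternation between sampling and duality is akin to the argument of \citet{bourgain} for entropy numbers.

Three points delimit these results. First, anonymity holds against a server of unlimited computing power that does not collude with a site, and the attack in our lower bound is not computationally efficient. Second, anonymity is a guarantee under the sampling model and is different from differential privacy. Third, the construction uses the population covariance of the features, which we take as known.

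Section~\ref{sec:method} defines anonymous sketches and gives the construction. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Anonymous Vertical Federated Learning for Multivariate Regression}\label{sec:method}

Write $\bZ=[\bX:\bY]$, and let $\bX_j\in\R^n$ be the $j$th column of $\bX$. A \emph{$b$-bit sketch} consists of the following.
\begin{itemize}
\item A random key $\mathcal K$, independent of $\bZ$ and with any distribution. All sites know it. The server knows only a function $\omega$ of it.
\item For each value of the key, Markov kernels $f_1,\dots,f_P$ from $\R^n$ to $\{0,1\}^b$, called the feature encoders, and a kernel $g$ from $\R^{n\times Q}$ to $\{0,1\}^{Qb}$.
\end{itemize}
Given $(\mathcal K,\bZ)$, the messages $M_j\sim f_j(\bX_j)$ and $M_0\sim g(\bY)$ are independent. The server sees $V=(\omega,M_0,M_1,\dots,M_P)$. Any fixed-precision version of the protocol of \citet{halverson} is of this form, with $f_1=\dots=f_P$.

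The \emph{leakage} of the sketch is
\[
\delta=\mathrm{TV}\big(\mathcal L(\bZ,V),\ \mathcal L(\bZ)\otimes\mathcal L(V)\big),
\]
where $\mathcal L$ denotes the law. A sequence of sketches is \emph{anonymous} if $\delta\to0$. Someone who holds $\bZ$ then cannot tell whether $V$ was computed from $\bZ$ or from a fresh sample.

Our construction has two steps. Its parameters are an odd degree $k\ge3$, a length $\ell$ and a number of classes $J$, and it has $b=J\ell$.

\subsection{Step 1: Sketch Construction with Random Polynomials in Each Site}

Let $\bS_X$ be the covariance matrix of the features. Assign the features to classes $c(j)\in\{1,\dots,J\}$ so as to minimize the sum of $(\bS_X)_{jl}^2$ over pairs $j\ne l$ in the same class.

The secret part of the key consists of tensors $\bPhi_{c,i}\in(\R^n)^{\otimes k}$, for $c\le J$ and $i\le\ell$, with independent $N(0,1)$ entries. The public part gives each feature $j$ a table of independent uniform masks $\Gamma_{j,1},\dots,\Gamma_{j,P^4}\in\{\pm1\}^\ell$.

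Let $v$ be a response or a feature of class $c$, with column $\bZ_v$. Its site computes
\[
W_{v,c,i}=\big\langle\bPhi_{c,i},\,(\bZ_v/\|\bZ_v\|)^{\otimes k}\big\rangle+e_{v,c,i},\qquad
U_{v,c}=(\operatorname{sign}W_{v,c,i})_{i\le\ell},
\]
where the $e_{v,c,i}$ are private independent $N(0,1)$ variables. The messages are as follows.
\begin{itemize}
\item For response $q$, send $U_{q,1},\dots,U_{q,J}$.
\item For feature $j$, draw a private uniform index $I_j\le P^4$, and send the entrywise product $M_j=\Gamma_{j,I_j}\odot U_{j,c(j)}$.
\end{itemize}

\subsection{Step 2: Inference in the Central Server}

For feature $j$ and response $q$, the server tries every mask and computes the scores
\[
\ell^{-1}\langle\Gamma_{j,u}\odot M_j,\ U_{q,c(j)}\rangle,\qquad u=1,\dots,P^4.
\]
Let $T_{jq}$ be a score of largest absolute value, and put $\widetilde R_{jq}=\{2\sin(\pi T_{jq}/2)\}^{1/k}$. With $r=6(\log P/\ell)^{1/(2k)}$, the confidence set is
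\[
\mathcal S=\Big\{\bC':\ \bC'\text{ has at most $s$ nonzero rows},\ \max_{j,q}\big|(\bS_X\bC')_{jq}-\widetilde R_{jq}\big|\le r\Big\}.
\]
The estimator $\widehat\bC$ is any element of $\mathcal S$, or zero if $\mathcal S$ is empty.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Motivation and Overview}

A secret polynomial of degree $k$ has about $n^k$ coefficients, so it can hide about $n^k$ columns. It also turns a correlation $\rho$ into $\rho^k$, which takes about $\rho^{-2k}$ bits to detect. Setting $P=n^k$ and $b=\rho^{-2k}$ suggests (\ref{eq:law}).

The difficulty is to show that no other use of a key does better. Expanding an encoder in Hermite polynomials loses a factor of the alphabet size $2^b$, which is too much. We instead rebuild a message at a point $x$ from about $b$ messages at random points having correlation $\rho$ with $x$, and iterate. After $h\approx\log n/\log(1/\rho^2)$ levels, the roughly $b^h$ leaves are almost independent of $x$, so their messages can be stored in one short table. A minimax argument keeps the total error linear in $h$.

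\subsection{Notations and Framework}

\subsubsection{Divergence Measures}
Total variation is normalized to lie in $[0,1]$. We use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. If $\boldsymbol A,\boldsymbol B\succeq\bI$, then bounding KL by its symmetrization gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(N(0,\boldsymbol A),N(0,\boldsymbol B)\big)\le\tfrac12\operatorname{tr}\big[(\boldsymbol A-\boldsymbol B)\boldsymbol B^{-1}(\boldsymbol A-\boldsymbol B)\boldsymbol A^{-1}\big]\le\tfrac12\|\boldsymbol A-\boldsymbol B\|_F^2.
\end{equation}
The entrywise $k$th power of $\boldsymbol A$ is $\boldsymbol A^{\circ k}$. The symbols $K_0,K_1,\dots$ denote absolute constants.

\subsubsection{Data Generating Model}
The rows of $\bZ$ are independent $N(0,\bS)$ vectors, and $\bS$ has unit diagonal. Model (\ref{eq:model}) then holds with $\bS_{XY}=\bS_X\bC$. We write $\delta(\bS)$ for the leakage under $\bS$.

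The lower bound uses only $\bS=\bI$ and the matrices $\bS^{j,\rho}$, in which feature $j$ has correlation $\rho$ with the first response and all other correlations vanish. In these models the error covariance is diagonal and $\bC$ has at most one nonzero entry. All our results therefore remain valid under a rank constraint on $\bC$.

A sketch has \emph{resolution} $\rho$ if for each $j$ there is a test $\varphi_j(V)\in\{\pm1\}$ with
\[
\Pr\nolimits_{\bI}(\varphi_j=-1)\ge19/20,\qquad\Pr\nolimits_{\bS^{j,\rho}}(\varphi_j=1)\ge19/20.
\]
Any coins used by the tests may be included in $\omega$. A set $\mathcal G$ of features is \emph{uncoupled} if at least one of the following holds:
\begin{itemize}
\item[(a)] for every key, all features in $\mathcal G$ have the same encoder;
\item[(b)] for each $j\in\mathcal G$, the test $\varphi_j$ ignores the messages of the other features in $\mathcal G$.
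\end{itemize}

\subsection{Assumptions}

\noindent\textbf{Assumption 1 (Sparse, well-conditioned model).}
The matrix $\bS_X$ is known and has eigenvalues in $[1/L,L]$, where $L\ge2$. Moreover $\|\bS\|_2\le L$, and $\bC$ has at most $s$ nonzero rows, where $s\ge1$. The set of such $\bS$ is denoted $\Theta(\bS_X)$.

\medskip\noindent\textbf{Assumption 2 (Dimensions).}
As $n\to\infty$, the numbers $s,Q,L$ are fixed and $P\ge n$.

\medskip\noindent\textbf{Assumption 3 (Sketch length).}
$\log b/\log\log n\to\infty$ and $\limsup\log b/\log n<1$.

\medskip\noindent\textbf{Assumption 4 (Shared encoders).}
The features fall into at most $b$ fixed classes, and features in one class have the same encoder.

\medskip\noindent\textbf{Remark.}
Assumptions 2--4 are needed only in Theorem~\ref{thm:rate}. Assumption 4 serves only to provide an uncoupled set of size $P/b$. By condition (b) it can be dropped for sketches whose tests still work when half of the other features' messages are lost.

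\subsection{Main Results}

A \emph{signed alphabet} is a finite set $\mathcal E=\{\pm1\}\times\mathcal M$, and $-\sigma$ denotes $\sigma\in\mathcal E$ with its sign reversed. A \emph{payoff} is a symmetric function $D:\mathcal E^2\to[-1,1]$ with $D(-\sigma,\tau)=-D(\sigma,\tau)$. Let $x,y$ be standard Gaussian vectors in $\R^n$ that are jointly Gaussian with $\E xy^\top=\rho\bI$. For Markov kernels $p,q$ from $\R^n$ to $\mathcal E$, put
\[
\langle p,q\rangle=\E D(\sigma,\tau),\qquad\sigma\sim p(x),\quad\tau\sim q(y),
\]
where the two draws are independent given $(x,y)$.

\begin{lemma}[Key compression]\label{lem:key}
Let $0<\rho\le1/2$, $B\ge1$ and $|\mathcal E|\le2^{B+2}$. Put
\begin{equation}\label{eq:Lambda}
h=\Big\lceil\frac{\log(300n)}{\log(1/\rho^2)}\Big\rceil,\qquad\Lambda=\big\lceil(K_0Bh^2)^{h+2}\big\rceil.
\end{equation}
There is a random seed $\xi$, whose law depends only on $(n,\rho,B)$, with the following property. For each payoff $D$ there is a family $\mathcal N=\mathcal N(D,\xi)$ of at most $e^\Lambda$ kernels such that, for every kernel $w$,
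\[
\E_\xi\max_{q\in\mathcal N}\langle w,q\rangle\ \ge\ \sup_q\langle w,q\rangle-\frac1{20}.
\]
The supremum is over all kernels.
\end{lemma}

The family does not depend on $w$, so an attacker can search it without knowing the key. This yields the next theorem.

\begin{theorem}[Limit for arbitrary encoders and keys]\label{thm:lower}
Consider a $b$-bit sketch with resolution $\rho\in(0,1/2]$ and an uncoupled set $\mathcal G$. Define $\Lambda$ by (\ref{eq:Lambda}) with $B=Qb+\log_2P$. The following hold under $\bS=\bI$.
\begin{itemize}
\item[(i)] If $|\mathcal G|\ge64b\Lambda$, then $\delta\ge2/3$.
\item[(ii)] If $|\mathcal G|\ge64n^4b\Lambda$, there are randomized tests $A_1,\dots,A_n$, where $A_i$ reads $V$, the records of subjects $1,\dots,i-1$ and one candidate record. With probability at least $0.7$, some $A_i$ accepts the true record of subject $i$. Whatever its other inputs, each $A_i$ accepts a fresh record with probability at most $e^{-16n^2}$.
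\end{itemize}
\end{theorem}

\noindent\textbf{Remark.}
The leak is caused by the sketches and not by the answers. If $\rho\gg\sqrt{\log P/n}$, a trusted curator could run all $P$ tests and, under $\bS=\bI$, report no discovery with probability tending to one. That report is anonymous.

\begin{theorem}[Anonymity and accuracy of the polynomial sketch]\label{thm:upper}
Let Assumption 1 hold and $P\ge\max(Q,3)$. Run the procedure of Section~\ref{sec:method} with $J=\lceil16L\ell^{1/k}\rceil$ and $b=J\ell$, and suppose that
\begin{equation}\label{eq:degree}
(2P\ell)^{1/k}\le\frac{n}{K_1\log P}.
\end{equation}
Then, for every $\bS\in\Theta(\bS_X)$,
\[
\delta(\bS)\le\frac4P+K_2Qk\sqrt{\frac{Lb\log P}{n}},\qquad\Pr(\bC\in\mathcal S)\ge1-\frac2P.
\]
The squared Frobenius diameter of $\mathcal S$ is at most $288\,sQL^2(\log P/\ell)^{1/k}$.
\end{theorem}

Call a sequence $\epsilon_n>0$ \emph{anonymously attainable} if, for every sequence of matrices $\bS_X$ as in Assumption 1, there are $b$-bit sketches satisfying Assumption 4 and estimators $\widehat\bC(V)$ with
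\[
\sup_{\bS\in\Theta(\bS_X)}\Big\{\delta(\bS)+\Pr\nolimits_{\bS}\big(\|\widehat\bC-\bC\|_F>\epsilon_n\big)\Big\}\longrightarrow0.
\]

\begin{theorem}[Optimal rate under anonymity]\label{thm:rate}
Let Assumptions 1--3 hold and put $a=\log P/\log n$.
\begin{itemize}
\item[(i)] If $\log P=o(\log n\cdot\log b)$, a rate with $\epsilon_n^2=b^{-(1-o(1))/(a+4)}$ is anonymously attainable.
\item[(ii)] If $a\ge6$, every anonymously attainable rate has $\epsilon_n^2\ge\frac1{36}\,b^{-(1+o(1))/(a-5)}$.
\item[(iii)] Some $\epsilon_n\to0$ is anonymously attainable if and only if $\log P=o(\log n\cdot\log b)$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.}
A posterior that contracts at rate $\epsilon_n$ gives an estimator with error $2\epsilon_n$, namely the center of a ball of radius $\epsilon_n$ with posterior mass above $1/2$. Parts (ii) and (iii) therefore limit every Bayesian analysis of an anonymous sketch, whatever the prior.

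\medskip\noindent\textbf{Remark.}
One might ask only that no subject be traceable in the sense of Theorem~\ref{thm:lower}(ii). Anonymity implies this. The extra factor $n^4$ changes $a-5$ to $a-9$ in part (ii), for $a\ge10$. Hence the threshold in part (iii) and the rate (\ref{eq:law}) are the same for both notions of privacy.

\section{Conclusion}\label{sec:conclusion}

A one-round sketch can be asymptotically independent of its data and still support sparse multivariate regression with $P\gg n$. The price is that a sketch of $b$ bits carries the information of about $b^{\log n/\log P}$ observations. Random polynomials attain this rate, and a longer key or a more elaborate shared encoder does not improve it.

Three questions remain open. For fixed $a$, we determine the exponent $\kappa$ only up to an additive constant. Our estimator needs $\bS_X$. Finally, the lower bound does not cover a site that encodes very many columns jointly, or protocols in which every feature has its own encoder and every message is needed for decoding, as with masks that cancel across all sites.

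\appendix
\section{Theoretical Guarantees: Proofs}

\noindent\underline{\textbf{Proof of Lemma~\ref{lem:key}}}

\medskip\noindent
Put $\eta=1/(120h)$ and $t=\lceil2(B+2)/\eta^2\rceil$. For a kernel $q$, let $\bar q$ be $q$ followed by a sign reversal. The form $\langle\cdot,\cdot\rangle$ is symmetric and affine under mixtures, and $\langle p,\bar q\rangle=-\langle p,q\rangle$.

\medskip\noindent\textbf{Step 1: A sampled best response.}
Let $\operatorname{best}(\tau_1,\dots,\tau_t)$ be the first maximizer of $\sigma\mapsto\sum_iD(\sigma,\tau_i)$ in a fixed order on $\mathcal E$. Given a kernel $q$, define the kernel $\mathsf Sq$ as follows. On input $x$, draw $y_1,\dots,y_t$ independently from $N(\rho x,(1-\rho^2)\bI)$, draw $\tau_i\sim q(y_i)$, and output $\hat\sigma=\operatorname{best}(\tau_1,\dots,\tau_t)$.

Fix $x$, and let $H(\sigma)=\E D(\sigma,\tau_1)$ and $\hat H(\sigma)=t^{-1}\sum_iD(\sigma,\tau_i)$. By Hoeffding's lemma and the sub-Gaussian maximal inequality,
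\[
\E\max_\sigma\{\hat H(\sigma)-H(\sigma)\}\le\sqrt{2\log|\mathcal E|/t}\le\eta.
\]
Hence $\E H(\hat\sigma)\ge\E\max\hat H-\eta\ge\max H-\eta$. Averaging over $x$ gives
\begin{equation}
\langle\mathsf Sq,q\rangle\ge\sup_p\langle p,q\rangle-\eta.\tag{S1}
\end{equation}

\noindent\textbf{Step 2: Iteration with linear loss.}
Let $\mathcal C_0$ be the set of all kernels. Let $\mathcal C_{i+1}$ be the set of finite mixtures of the kernels $\mathsf Sq$ and $\overline{\mathsf Sq}$ with $q\in\mathcal C_i$. These sets are convex and closed under sign reversal. By induction, $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$. Put $\|q\|_i=\sup_{p\in\mathcal C_i}\langle p,q\rangle$. By (S1),
\begin{equation}
\|q\|_0\le\|q\|_{i+1}+\eta\qquad\text{for all }q\in\mathcal C_i.\tag{S2}
\end{equation}
We claim that, for $0\le i\le h-1$,
\begin{equation}
\|q\|_0\le\|q\|_h+e_i\qquad\text{for all }q\in\mathcal C_i,\qquad\text{where }e_i=3(h-i)\eta.\tag{S3}
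\end{equation}
For $i=h-1$ this follows from (S2). Suppose it holds for $i+1$. Take $q\in\mathcal C_i$ and put $p=\mathsf Sq$. For every $v\in\mathcal C_{i+1}$,
\[
\inf_{p'\in\mathcal C_h}\{\langle p,v\rangle-\langle p',v\rangle\}\le\|v\|_0-\|v\|_h\le e_{i+1}.
\]

We now exchange the quantifiers. By the theorem of \citet{sion}, $\min_x\sup_yF=\sup_y\min_xF$ whenever $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $F$ is affine and continuous in each argument. Identify a kernel with its vector of probabilities in the Hilbert space $L^2(N(0,\bI);\R^{\mathcal E})$. The form $\langle\cdot,\cdot\rangle$ is bounded and bilinear on this space. The norm closure of $\mathcal C_h$ is bounded and convex, hence weakly compact, so the theorem applies. The supremum over $v$ is norm continuous in $p'$. Thus for any $\varepsilon>0$ there is a single $p'\in\mathcal C_h$ with
\[
\langle p,v\rangle-\langle p',v\rangle\le e_{i+1}+\varepsilon\qquad\text{for all }v\in\mathcal C_{i+1}.
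\]

Let $u$ be the equal mixture of $p$ and $\overline{p'}$. The last display says that $\|u\|_{i+1}\le(e_{i+1}+\varepsilon)/2$. Since $u\in\mathcal C_i$, we may apply (S2) to $u$, and obtain
\[
\langle p,q\rangle-\langle p',q\rangle=2\langle q,u\rangle\le2\|u\|_0\le e_{i+1}+\varepsilon+2\eta.
\]
Together with (S1), this gives $\|q\|_h\ge\langle p',q\rangle\ge\|q\|_0-e_{i+1}-3\eta-\varepsilon$. Letting $\varepsilon\to0$ proves (S3). The case $i=0$ reads
\begin{equation}
\|w\|_h\ge\|w\|_0-1/40\qquad\text{for every kernel }w.\tag{S4}
\end{equation}

\noindent\textbf{Step 3: Tree kernels.}
Take the complete $t$-ary tree of depth $h$, which has $T=t^h$ leaves. A \emph{tree kernel} is specified by a sign at each internal node and a kernel $q_v$ at each leaf $v$. It acts as follows.
\begin{enumerate}
\item The root receives the input $x$. Every other node $v$ receives $x_v=\rho x_{\mathrm{parent}(v)}+\sqrt{1-\rho^2}\,\zeta_v$, where the $\zeta_v$ are independent standard Gaussian vectors.
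\item Each leaf draws a letter from $q_v(x_v)$.
\item Each internal node applies $\operatorname{best}$ to its children's letters and multiplies the result by its sign. The output is the letter at the root.
\end{enumerate}
If $q$ is a finite mixture, the $t$ draws in $\mathsf Sq$ pick their components independently of the input. By induction on $h$, every element of $\mathcal C_h$ is therefore a finite mixture of tree kernels. So $\|w\|_h$ is at most the supremum of $\langle w,q\rangle$ over tree kernels $q$.

At a leaf we can write
\[
x_v=s_v+\sqrt{1-\rho^2}\,(\theta+\zeta_v),\qquad\theta=\rho^hx/\sqrt{1-\rho^2},
\]
where $s_v$ is a linear combination of the noise vectors at internal nodes. The family $(s_v)$ is independent of $x$. Given $x$ and $(s_v)$, the vectors $\theta+\zeta_v$ are independent $N(\theta,\bI)$. By the choice of $h$,
\begin{equation}
\Pr(\|\theta\|>1)\le\E\|\theta\|^2\le\tfrac43n\rho^{2h}\le1/225.\tag{S5}
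\end{equation}

\noindent\textbf{Step 4: Replacing the leaves by a table.}
Put $\lambda=\sqrt{2\log(400T)}$, $A=e^{\lambda+1/2}$ and $N=\lceil\lambda^2A\rceil$. The seed $\xi$ consists of independent standard Gaussian vectors $\xi_{v,i}$, one for each leaf $v$ and each $i\le N$.

Let $\mathcal R(z)=\exp(\theta^\top z-\|\theta\|^2/2)$ be the density of $N(\theta,\bI)$ relative to $N(0,\bI)$. On input $x$, scan the list of leaf $v$ and accept $\xi_{v,i}$ with probability $\min\{1,\mathcal R(\xi_{v,i})/A\}$. Let $i_v$ be the first accepted index, or $1$ if there is none.

Suppose $\|\theta\|\le1$. Under $N(\theta,\bI)$, the event $\mathcal R>A$ has probability at most $e^{-\lambda^2/2}=1/(400T)$. The measure with density $\min(\mathcal R,A)$ relative to $N(0,\bI)$ therefore lies below $N(\theta,\bI)$ and has mass at least $1-1/(400T)$. An accepted vector has this measure, normalized, as its law. Each trial succeeds with probability at least $1/(2A)$, so all trials fail with probability at most $e^{-N/(2A)}\le1/(400T)$. Hence, averaged over the seed, the vectors $\xi_{v,i_v}$ are independent and each is within $1/(200T)$ of $N(\theta,\bI)$ in total variation. Their joint law is within $1/200$ of the product.

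A member of $\mathcal N$ is specified by signs at the internal nodes and a table $(\tau_{v,i})\in\mathcal E^{TN}$. On input $x$ it draws the indices $i_v$, places $\tau_{v,i_v}$ at leaf $v$, and propagates the letters to the root as in Step 3.

Given a tree kernel $q$, choose a random member $\tilde q$ of $\mathcal N$ as follows. Keep the signs of $q$, draw $(s_v)$, and draw the table entries independently as
\[
\tau_{v,i}\sim q_v\big(s_v+\sqrt{1-\rho^2}\,\xi_{v,i}\big).
\]
This choice does not involve the input. When $\|\theta\|\le1$, the output law of $\tilde q$, averaged over this choice and the seed, is within $1/200$ of $q(x)$. By (S5) and $|D|\le1$,
\[
\E_\xi\max_{q'\in\mathcal N}\langle w,q'\rangle\ge\E\langle w,\tilde q\rangle\ge\langle w,q\rangle-2\Big(\frac1{200}+\frac1{225}\Big)\ge\langle w,q\rangle-\frac1{50}.
\]
Taking the supremum over $q$ and using (S4) proves the inequality of the lemma.

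It remains to count. We have $\log|\mathcal N|\le T+TN(B+2)$. Also $N\le e^{3\lambda}$, and
\[
3\lambda\le11+3\sqrt{2h\log t}\le11+5h+\log t.
\]
Since $t=O(Bh^2)$, it follows that $\log|\mathcal N|\le(K_0Bh^2)^{h+2}$ for an absolute constant $K_0$. \hfill$\blacksquare$

\bigskip\noindent\underline{\textbf{Proof of Theorem~\ref{thm:lower}}}

\medskip\noindent
Let $N=1$ for part (i) and $N=n$ for part (ii). Put $G=8bN^2$ and $H=8\Lambda N^2$. Choose disjoint groups $\mathcal G_1,\dots,\mathcal G_G\subseteq\mathcal G$, each of size $H$. The data are drawn under $\bS=\bI$.

\medskip\noindent\textbf{Step 1: Payoffs computed from the view.}
A \emph{filler} is a list $d$ of $H$ strings in $\{0,1\}^b$. Fix a group $\gamma$ and a filler $d$. For $j\in\mathcal G_\gamma$, $\mu\in\{0,1\}^b$ and $\nu\in\{0,1\}^{Qb}$, modify $V$ in three ways: replace the messages of $\mathcal G_\gamma$ by $d$, then replace message $j$ by $\mu$, and replace $M_0$ by $\nu$. Let $D_{\gamma,d}((j,\mu),\nu)$ be the value of $\varphi_j$ at the modified view. It depends on $V$ only through $\omega$ and the messages $M_{-\gamma}$ of the features outside $\mathcal G_\gamma$.

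Let $\mathcal M$ be the disjoint union of $\mathcal G_\gamma\times\{0,1\}^b$ and $\{0,1\}^{Qb}$, identified with the positive letters of $\mathcal E=\{\pm1\}\times\mathcal M$. Set $D_{\gamma,d}=0$ on two letters from the same part, and extend it to a payoff by symmetry and sign reversal. We have $|\mathcal E|\le2^{B+2}$. Let $\mathcal N_{\gamma,d}$ be the family from Lemma~\ref{lem:key}, using one seed $\xi$ independent of everything else.

For a kernel $q$ and $m=(j,\mu)$, define
\[
F(x,m)=\E D_{\gamma,d}(m,\tau),\qquad\text{where }y\sim N(\rho x,(1-\rho^2)\bI)\text{ and }\tau\sim q(y).
\]
With $x'$ standard Gaussian, put
\[
\psi_{\gamma,d,q}(x,m)=\tfrac12\{F(x,m)-\E F(x',m)\}.
\]
For fixed $m$, this function of $x$ has Gaussian mean zero and takes values in an interval of length one. In particular it is at most $1$.

A \emph{candidate} is a tuple $(d,q_1,\dots,q_G)$ with $q_\gamma\in\mathcal N_{\gamma,d}$. Its score is
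\[
\Psi=\frac1{GH}\sum_{\gamma=1}^G\sum_{j\in\mathcal G_\gamma}\psi_{\gamma,d,q_\gamma}\big(\bX_j,(j,M_j)\big).
\]
The candidates and their functions $\psi$ are determined by $(V,\xi)$. The logarithm of their number is at most
\begin{equation}
bH+G\Lambda=GH/(4N^2).\tag{S6}
\end{equation}

\noindent\textbf{Step 2: Some candidate fits the true data.}
Fix the key. Let $p_\gamma(x)$ output $(j,\mu)$, with $j$ uniform in $\mathcal G_\gamma$ and $\mu\sim f_j(x)$. Let $p^0_\gamma$ do the same after replacing its input by an independent standard Gaussian vector. Let $w_\gamma$ be the equal mixture of $p_\gamma$ and $\overline{p^0_\gamma}$. Under the payoff $D_{\gamma,d}$, every kernel $q$ satisfies
\begin{equation}
\langle w_\gamma,q\rangle=\frac1H\sum_{j\in\mathcal G_\gamma}\E\,\psi_{\gamma,d,q}\big(x,(j,\mu)\big),\qquad x\sim N(0,\bI),\quad\mu\sim f_j(x).\tag{S7}
\end{equation}
Let $g_1(y)$ apply $g$ to the matrix with first column $y$ and $Q-1$ further independent standard Gaussian columns.

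Choose one filler $d^*$ for all groups. In case (a), obtain it by applying the common encoder to $H$ fresh Gaussian vectors. In case (b), take any fixed filler, since the tests ignore it.

Now average over $(\mathcal K,M_{-\gamma},d^*)$. When $(j,\mu)\sim p_\gamma(x)$ and $\nu\sim g_1(y)$, then, given $j$, the part of the modified view read by $\varphi_j$ has exactly its law under $\bS^{j,\rho}$. With $p^0_\gamma$ in place of $p_\gamma$, it has its law under $\bI$. Therefore, under the payoff $D_{\gamma,d^*}$,
\[
\E\langle w_\gamma,g_1\rangle=\frac1{2H}\sum_{j\in\mathcal G_\gamma}\big(\E_{\bS^{j,\rho}}\varphi_j-\E_{\bI}\varphi_j\big)\ge0.9.
\]

Let $q^*_\gamma$ maximize $\langle w_\gamma,\cdot\rangle$ over $\mathcal N_{\gamma,d^*}$. Lemma~\ref{lem:key}, applied conditionally on $(\mathcal K,M_{-\gamma},d^*)$, gives $\E\langle w_\gamma,q^*_\gamma\rangle\ge0.85$.

Both the payoff and $q^*_\gamma$ are functions of $(\mathcal K,M_{-\gamma},d^*,\xi)$. Given the key, these variables are independent of $(\bX_j,M_j)_{j\in\mathcal G_\gamma}$. By (S7), the score $\Psi^*$ of the candidate $(d^*,q^*_1,\dots,q^*_G)$ has mean at least $0.85$. Since $\Psi^*\le1$, Markov's inequality gives
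\begin{equation}
\Pr(\Psi^*\ge1/2)\ge0.7.\tag{S8}
\end{equation}

\noindent\textbf{Step 3: No candidate fits fresh data.}
Split the subjects into $N$ blocks: one block if $N=1$, and singletons if $N=n$. Let $\psi^{(i)}(x,m)$ be $\psi(x,m)$ with the coordinates of $x$ after block $i$ integrated out under the Gaussian law. Thus $\psi^{(0)}=0$ and $\psi^{(N)}=\psi$. Let $\Psi^{(i)}$ be the score computed with $\psi^{(i)}$ in place of $\psi$.

The test $A_i$ accepts if some candidate has $\Psi^{(i)}-\Psi^{(i-1)}\ge1/(2N)$. It uses only $V$, $\xi$ and the first $i$ blocks of the data. By (S8) and telescoping, some $A_i$ accepts the true data with probability at least $0.7$.

Next fix $V$, $\xi$ and the earlier blocks, and give $A_i$ a fresh Gaussian block $i$. For each candidate, $\Psi^{(i)}-\Psi^{(i-1)}$ is an average of $GH$ independent centered variables, each confined to an interval of length one. By Hoeffding's inequality and (S6), the test accepts with probability at most
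\[
\exp\Big\{\frac{GH}{4N^2}-\frac{GH}{2N^2}\Big\}=e^{-16b\Lambda N^2}\le e^{-16N^2}.
\]
For $N=n$ this proves (ii). For $N=1$ the fresh block is an independent data set, so $\delta\ge0.7-e^{-16}>2/3$. \hfill$\blacksquare$

\bigskip\noindent\underline{\textbf{Proof of Theorem~\ref{thm:upper}}}

\medskip\noindent\textbf{Step 1: Preliminaries.}
Let $\widehat R_{uv}=\langle\bZ_u,\bZ_v\rangle/(\|\bZ_u\|\|\bZ_v\|)$, and put $\epsilon=\ell^{-1/(2k)}\le1$. Condition (\ref{eq:degree}) gives $n\ge K_1\log P$. Apply Bernstein's inequality and a union bound to the entries of $\bZ^\top\bZ/n$. For $K_1$ large enough, with probability at least $1-1/P$,
\begin{equation}
\max_{u,v}|\widehat R_{uv}-\Sigma_{uv}|\le\zeta:=K_3\sqrt{\log P/n}.\tag{S9}
\end{equation}
Taking $K_1\ge4K_3^2$, we also get $\zeta(2P)^{1/(2k)}\le\epsilon/2$ from (\ref{eq:degree}). Condition on a value of $\bZ$ that satisfies (S9).

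For every variable $u$ we have $\sum_v\Sigma_{uv}^2=(\bS^2)_{uu}\le L$. Moving a feature to another class cannot decrease the minimized sum, so, as in \citet{lovasz},
\begin{equation}
\sum_{l\ne j:\ c(l)=c(j)}\Sigma_{jl}^2\le L/J\le\epsilon^2/16.\tag{S10}
\end{equation}
Call feature $j$ \emph{active} if the sum of its squared correlations with the responses exceeds $\epsilon^2/16$. There are at most $16QL/\epsilon^2\le QJ$ active features.

Let $\mathcal V_c$ consist of the responses and the features of class $c$. The vectors $(W_{v,c,i})_{v\in\mathcal V_c}$ are independent over $(c,i)$. Each is centered Gaussian, with covariance the submatrix of $\bI+\widehat{\boldsymbol R}^{\circ k}$ on $\mathcal V_c$. By the Schur product theorem, $\widehat{\boldsymbol R}^{\circ k}$ and $\bS^{\circ k}$ are positive semidefinite.

\medskip\noindent\textbf{Step 2: Inactive features send almost uniform messages.}
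Let $j$ be inactive, with class $c$. By Minkowski's inequality, (S9) and (S10),
\[
\Big(\sum_{v\in\mathcal V_c\setminus\{j\}}\widehat R_{jv}^{2k}\Big)^{1/(2k)}
\le\Big(\sum_{v\in\mathcal V_c\setminus\{j\}}\Sigma_{jv}^2\Big)^{1/2}+\zeta(2P)^{1/(2k)}
\le\frac\epsilon{\sqrt8}+\frac\epsilon2\le\epsilon.
\]
Condition also on the values $W$, the tables and the indices of all other variables. The $W_{j,c,i}$ are then independent Gaussians with variance at least $1$ and some means $\mu_i$. The $\mu_i$ are themselves independent and centered. Since the covariance of the conditioning values is at least $\bI$,
\[
\E\mu_i^2\le\sum_{v\in\mathcal V_c\setminus\{j\}}\widehat R_{jv}^{2k}\le1/\ell.
\]
The $i$th sign has conditional mean at most $|\mu_i|$ in absolute value. So the conditional density $\phi$ of $U_{j,c}$ relative to the uniform law has $1+\chi^2\le\prod_i(1+\mu_i^2)$. The right side has expectation at most $(1+1/\ell)^\ell\le e$.

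Given its table as well, $M_j$ has density $m\mapsto P^{-4}\sum_u\phi(m\odot\Gamma_{j,u})$. For each $m$ this is an average of $P^4$ independent variables with mean $1$ and variance $\chi^2$. Hence the conditional law of the pair formed by the table and $M_j$ is at expected total variation distance at most $\frac12\sqrt{e/P^4}\le P^{-2}$ from the uniform law.

The rest of the view is a function of the conditioning variables. We may therefore replace these pairs by independent uniform pairs, one inactive feature at a time, at a total cost of at most $1/P$.

\medskip\noindent\textbf{Step 3: The remaining messages depend essentially on the population alone.}
What remains of the view is a fixed randomized function of the values $W$ of the responses and the active features. We compare their law with the one obtained when $\bS^{\circ k}$ replaces $\widehat{\boldsymbol R}^{\circ k}$. Let $\boldsymbol\Delta_c$ be the difference of the two covariance matrices in class $c$.

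Every entry of $\boldsymbol\Delta_c$ is at most $k\zeta$ in absolute value. Over all classes, at most $3Q^2J$ entries involve a response. For two distinct features in one class, $|\Sigma_{jl}|$ and $|\widehat R_{jl}|$ are at most $\epsilon$, so their entry is at most $k\epsilon^{k-1}\zeta\le k\epsilon^2\zeta$. There are at most $(16QL/\epsilon^2)^2$ such entries, and the diagonal entries vanish. Since $J\ge16L$,
\[
\sum_c\|\boldsymbol\Delta_c\|_F^2\le(3J+256L^2)Q^2k^2\zeta^2\le19LJQ^2k^2\zeta^2.
\]
There are $\ell$ independent repetitions. By (\ref{eq:kl}) and Pinsker's inequality, the replacement costs at most $3Qk\zeta\sqrt{Lb}$ in total variation.

Steps 2 and 3 produce a law $\mathbb Q$ that depends on $\bS$ but not on $\bZ$. Adding the probability that (S9) fails,
\[
\mathrm{TV}\big(\mathcal L(\bZ,V),\mathcal L(\bZ)\otimes\mathbb Q\big)\le2/P+3Qk\zeta\sqrt{Lb}.
\]
The same quantity bounds $\mathrm{TV}(\mathcal L(V),\mathbb Q)$. The triangle inequality gives the stated bound on $\delta$.

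\medskip\noindent\textbf{Step 4: Coverage and diameter.}
For standard Gaussians with correlation $\varrho$, the product of the signs has mean $(2/\pi)\arcsin\varrho$. Given $\bZ$ and $I_j$, the score with $u=I_j$ is therefore an average of $\ell$ independent signs with mean
\[
\theta_{jq}=(2/\pi)\arcsin(\widehat R_{jq}^k/2).
\]
Every other score is an average of $\ell$ independent symmetric signs.

There are at most $P^6$ scores. By Hoeffding's inequality, all are within $\tau=4\sqrt{\log P/\ell}$ of their means, except with probability $2P^{-2}\le1/P$. On this event $|T_{jq}-\theta_{jq}|\le3\tau$. Indeed, if a wrong mask is selected, then $|T_{jq}|\le\tau$ and $|\theta_{jq}|\le2\tau$.

It follows that $|\widetilde R_{jq}^k-\widehat R_{jq}^k|\le3\pi\tau$. For odd $k$ we have $|x-y|^k\le2^{k-1}|x^k-y^k|$. Using $k\ge3$ and $\zeta\le\epsilon/2$,
\[
|\widetilde R_{jq}-(\bS_X\bC)_{jq}|\le2(6\pi)^{1/k}(\log P/\ell)^{1/(2k)}+\zeta\le r.
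\]
Thus $\bC\in\mathcal S$ with probability at least $1-2/P$.

Finally, let $z$ be a column of the difference of two elements of $\mathcal S$. It has at most $2s$ nonzero entries, so
\[
\|z\|^2/L\le z^\top\bS_Xz\le2r\|z\|_1\le2r\sqrt{2s}\,\|z\|.
\]
Summing over the columns bounds the squared diameter by $8sQL^2r^2$, as claimed. \hfill$\blacksquare$

\bigskip\noindent\underline{\textbf{Proof of Theorem~\ref{thm:rate}}}

\medskip\noindent\textbf{Step 1: Part (i).}
Here $a=o(\log b)$ and $\log\log P=O(\log\log n)=o(\log b)$. Let $k\ge3$ be the least odd integer with $(2Pb)^{1/k}\le n/(K_1\log P)$. Since $2b\le n$ for large $n$, we have $k+1\le(1+o(1))(a+4)$.

Take $\ell=\lfloor\{b/(17L)\}^{k/(k+1)}\rfloor$. Then $J\ell\le17L\ell^{1+1/k}\le b$. So the length constraint, Assumption 4 and (\ref{eq:degree}) all hold.

Both $k$ and $\log P$ are $O(\log^2n)$, so the leakage in Theorem~\ref{thm:upper} tends to zero by Assumption 3. Let $\epsilon_n^2$ be the bound on the squared diameter. Then
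\[
\log\frac1{\epsilon_n^2}=\frac{\log\ell-\log\log P}{k}-O(1)=(1-o(1))\frac{\log b}{k+1}\ge(1-o(1))\frac{\log b}{a+4}.
\]

\noindent\textbf{Step 2: Part (ii).}
Take $\bS_X=\bI$. There is nothing to prove when $\epsilon_n>1/6$. Otherwise put $\rho=3\epsilon_n\le1/2$. The matrices $\bI$ and $\bS^{j,\rho}$ belong to $\Theta(\bI)$. For large $n$, comparing $\widehat C_{j1}$ with $\rho/2$ shows that the sketch has resolution $\rho$.

By Assumption 4, some uncoupled set has size at least $P/b$. Since $\delta\to0$, Theorem~\ref{thm:lower}(i) forces $P<64b^2\Lambda$. Hence
\[
\log P\le(h+4)\log(K_4Bh^2),\qquad B=Qb+\log_2P.
\]
As $h=O(\log n)$, this first gives $\log P=O(\log^2n)$. Assumption 3 then gives $\log(K_4Bh^2)=(1+o(1))\log b$. Substituting the value of $h$, dividing by $\log n$ and using $b\le n$, we obtain
\[
a\le(1+o(1))\Big\{\frac{\log b}{\log(1/\rho^2)}+5\Big\}.
\]
For $a\ge6$ this rearranges to $\rho^2\ge b^{-(1+o(1))/(a-5)}$, which proves (ii).

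\medskip\noindent\textbf{Step 3: Part (iii).}
If $a=o(\log b)$, the rate in (i) tends to zero. Otherwise $a/\log b$ is bounded below along a subsequence. On that subsequence, (ii) keeps $\epsilon_n$ bounded away from zero. \hfill$\blacksquare$

\end{document}
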